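# The critical horizon for beneficial co-action equilibria in a minority game has exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the co-action minority game of Sasidevan and Dhar, in which $N$ agents with a memory of one day discount future pay-offs with a parameter $\lambda$. Call an equilibrium beneficial if agents in every state do at least as well as under random choice. For large $N$, those authors found a switch away from random choice at a time horizon $H=1/(1-\lambda)$ of order $N^{3/4}$, and left open whether another strategy takes over earlier. We show that the critical exponent is $1/2$. For every $\delta>0$, all large $N$ and all $H\ge N^{1/2+\delta}$, we construct a beneficial co-action equilibrium whose inefficiency, normalized to $1$ for random choice, tends to zero. Conversely, every beneficial co-action equilibrium has inefficiency at least $1-CH/\sqrt N$. Our equilibria use win-stay lose-shift at the $k$ most even splits and random choice at all others. Among such strategies, at $H=N^{1/2+\delta}$ with $\delta$ small, $k$ of order $1/\delta$ is both sufficient and necessary.

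## I. Introduction

In the minority game of Challet and Zhang [1], $N=2M+1$ agents choose each day between two restaurants, and those in the less crowded one win. If they choose at random, the number of winners falls short of $M$ by an amount of order $\sqrt N$. Probabilistic win-stay lose-shift rules do much better, as shown by Reents, Metzler and Kinzel [2] and by Dhar, Sasidevan and Chakrabarti [3]. Under such rules, today's losers may have to wait for their turn. It is natural to ask how patient rational agents must be to accept this.

Sasidevan and Dhar [4] studied this question in the co-action minority game (CAMG), where all agents in the same situation choose the same shift probability. For $N\le7$, they found that win-stay lose-shift replaces random choice in stages as the discount parameter $\lambda$ increases. For large $N$, they analysed the first stage, in which only the behaviour at the split $(M,M+1)$ changes. It becomes preferable to random choice when
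$$1-\lambda<2\pi^{-3/4}M^{-3/4}.$$
They left open whether, for large $N$, a strategy that changes at many splits together is preferred at much smaller $\lambda$.

Rajpal and Dhar [5] later showed that agents with unlimited memory can reach a perfectly efficient cycle, in a time of order $N$. Renault, Scarlatti and Scarsini [6] studied Nash equilibria of discounted minority games with history-dependent strategies. We know of no improvement of the exponent $3/4$ in the CAMG, and of no lower bound on the horizon needed.

Here we show that the correct exponent, for equilibria that leave nobody worse off than random choice, is $1/2$. In the strategy of [4], two agents who shift on the same day send the system into a random phase lasting about $\sqrt M$ days. Shifts must therefore be rare, and the losers wait long. If the agents also repair small imbalances, it takes several simultaneous shifts to start the random phase, and the wait is much shorter. We prove that such repairs occur in exact equilibria.

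In the other direction, the whole discounted benefit of coordination is of order $1/[(1-\lambda)\sqrt M]$, whereas a group can gain an amount of order one in a single day by shifting too much. This does not yet give a lower bound, because a change of strategy in the CAMG applies every time the state recurs, and its costs accumulate. We control these recurrences by a counting argument.

Sec. II defines the game and states the results. Sec. III gives an exact formula for the gain from a change of strategy. We construct the equilibria in Sec. IV and prove the lower bound in Sec. V. Sec. VI bounds the number of splits at which the strategy has to change, and Sec. VII concludes.

## II. The co-action minority game

### A. Strategies and equilibria

We follow [4]. An agent is in state $\mathcal C_j$ if her restaurant has $j$ customers. She gets pay-off $1$ if $j\le M$, and $0$ otherwise. Under the strategy $\mathbb P=(p_1,\dots,p_N)$, agents in state $\mathcal C_j$ change restaurant independently with probability $p_j$. Their discounted pay-off is
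$$W_j=(1-\lambda)\sum_{t\ge1}\lambda^{t-1}\Pr(\text{win on day }t\mid \mathcal C_j\text{ on day }0),\qquad 0\le\lambda<1 .$$
We call $H=1/(1-\lambda)$ the horizon.

The strategy is a *co-action equilibrium* if, for each $j$, the value $p_j$ maximizes $W_j$ over $[0,1]$ with the other $N-1$ parameters fixed. This is the condition in Sec. VI of [4]. The strategy is *beneficial* if $W_j\ge W_{rand}$ for all $j$, where $W_{rand}=\frac12-\binom{2M}{M}2^{-N}$ is the pay-off under random choice. This is the criterion used in the large-$N$ calculation of [4].

Put $W_{max}=M/N$ and
$$\sigma=W_{max}-W_{rand}=(2\pi N)^{-1/2}+O(1/N),\qquad R=H\sigma .$$

The system is at *level* $i$ if the two groups have sizes $m_i=M-i$ and $n_i=M+1+i$. The level $\Delta_t$ on day $t$ is a Markov chain. The inefficiency of a steady state is
$$\eta=\frac{W_{max}-\langle W\rangle}{\sigma}=\frac{\langle\Delta\rangle}{N\sigma}.$$
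A strategy is *random at level $i$* if both groups use the probability $1/2$ there.

### B. Results

**Theorem 1.** *Fix $k\ge1$. Suppose that $H\ge M^{1/2+1/k}$ and, if $k\ge2$, that $H\le M^{1+1/k}$. For $M\ge M_0(k)$, there is a co-action equilibrium that is random at all levels $\ge k$ and has, for $0\le i<k$,*
$$p_{m_i}=0,\qquad p_{n_i}\asymp M^{-1}H^{-e_i/(k+2)},\qquad e_i=\frac{k+1-i}{k+1+i}.$$
*It satisfies $|W_j-W_{max}|\le C_kH^{-(k+1)/(k+2)}$ for all $j$. It is beneficial, and has $\eta\le C_kH^{-1/(k+2)}$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for all $M$ and $\lambda$, every steady state of every beneficial co-action equilibrium has*
$$\eta\ge1-CH/\sqrt M .$$

**Theorem 3.** *Fix $k\ge1$. Every steady state of a beneficial strategy that is random at all levels $\ge k$ has*
$$\eta\ge1-C_k\,(1+H/\sqrt M)^{2k}/\sqrt M .$$

Theorem 1 covers every $H\ge M^{1/2+\delta}$. Take a fixed $k\ge\max(2,1/\delta)$ for $H\le M$, take $k=2$ for $M\le H\le M^{3/2}$, and take $k=1$ beyond that. Thus, for $H=M^\gamma$ and $M\to\infty$, the least inefficiency of a beneficial co-action equilibrium tends to $1$ if $\gamma<1/2$, and to $0$ if $\gamma>1/2$.

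## III. Determining the gain from a change of strategy

### A. Average loss and advantage of the minority

Write $E_i$ for expectation starting from level $i$, $\Delta'$ for the next day's level, and $P_{il}$ for the transition probabilities. Define
$$Z_i=E_i\sum_{t\ge1}\lambda^{t-1}\Delta_t/N,\qquad D_i=H(W_{m_i}-W_{n_i}),$$
with $D_M=0$. There are $M-\Delta_t$ winners on day $t$, so
$$HW_{m_i}=HW_{max}-Z_i+\frac{n_i}ND_i,\qquad HW_{n_i}=HW_{max}-Z_i-\frac{m_i}ND_i. \tag{1}$$

Let $\rho$ be the fraction of today's minority who win tomorrow, minus the corresponding fraction of today's majority. At level $M$, put $\rho=0$. Conditioning on the first day gives
$$Z_i=E_i[\Delta'/N+\lambda Z_{\Delta'}],\qquad D_i=E_i[\rho\,(1+\lambda D_{\Delta'})]. \tag{2}$$
This is the block decomposition of [4], written in terms of pay-offs.

Suppose that members of the minority and the majority go to restaurant A with probabilities $\alpha$ and $\beta$ respectively. Mark one agent in each group, and let $Y$ be the number of the other $N-2$ agents who go to A. Put $\chi=1$ if $Y<M$, and $\chi=-1$ otherwise. Let $\hat\Delta$ be the level when A has $Y+1$ customers. The marked agents get different pay-offs only if they separate. Hence, for any function $f$,
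$$E[\rho f(\Delta')]=(\alpha-\beta)\,E[\chi f(\hat\Delta)]. \tag{3}$$
In particular, $D_i=0$ at a random level.

### B. Changing one parameter

Let one group at level $i$ change its parameter, and mark quantities for the new strategy by a tilde. Let $\tau\ge1$ be the time of first return to $i$, and $\rho_t$ the value of $\rho$ for the step ending on day $t$. Put
$$\delta Z=\tilde E_i[\Delta'/N+\lambda Z_{\Delta'}]-Z_i,\qquad \delta D=\tilde E_i[\rho(1+\lambda D_{\Delta'})]-D_i,$$
$$u=1-\tilde E_i\lambda^\tau,\qquad v=1-\tilde E_i[\lambda^\tau\rho_1\cdots\rho_\tau].$$
Then $1/H\le u\le v\le2$. Set $\delta A=(n_i/N)\,\delta D$ if the minority makes the change, and $\delta A=-(m_i/N)\,\delta D$ if the majority does.

**Lemma 1.** *The gain of the group making the change is*
$$H(\tilde W-W)=\frac{\delta A}{v}-\frac{\delta Z}{u}. \tag{4}$$

*Proof.* This is the usual renewal argument. By (2), $f=\tilde Z-Z$ satisfies $f_l=\lambda\tilde E_lf_{\Delta'}+\mathbf 1_{l=i}\,\delta Z$. Iterating up to time $\tau$ gives $f_i=\delta Z/u$. In the same way, $\tilde D_i-D_i=\delta D/v$. Now use (1). ∎

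### C. Stability of random choice

**Lemma 2.** *Suppose that $l/N+\lambda Z_l$ is nondecreasing in $l$, and that all $D_l\ge0$. Then no group at a random level gains by changing its parameter.*

*Proof.* Let $Y$ be a sum of $n$ independent Bernoulli variables with parameters at least $1/2$. Then
$$\Pr(Y=x)\ge\Pr(Y=n-x)\qquad\text{for }x\ge n/2. \tag{5}$$
Indeed, each variable is a mixture of a fair coin and the constant $1$. So $Y$ is a mixture of symmetric unimodal variables with centres at least $n/2$.

Label the restaurants so that the deviating group, of size $j$, goes to A with probability $p\ge1/2$. If $Y$ is the attendance at A without one member of this group, then
$$\frac{d}{dp}\Pr(\Delta'\le l)=j\,[\Pr(Y=M-l-1)-\Pr(Y=M+l+1)]\le0 .$$
Thus $\delta Z\ge0$. Applying (5) to the variable $Y$ in (3) gives $E[\chi f(\hat\Delta)]\le0$ for every $f\ge0$. Hence $\delta A\le0$ for either group, and (4) completes the proof. ∎

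In particular, random choice at all levels is an equilibrium for every $\lambda$.

## IV. Efficient equilibria for long horizons

We now prove Theorem 1. Throughout this section $k$ is fixed, $M\to\infty$, and $f\ll g$ means $f/g\to0$.

### A. The strategies and their scales

Put $\epsilon=H^{-1/(k+2)}$. The hypotheses give
$$\sqrt M\le\epsilon^{-k},\qquad\text{and}\qquad 1/M\ll\epsilon^k\ \text{ if }k\ge2. \tag{6}$$
For $0\le i<k$, define
$$\epsilon_i=\epsilon^{e_i},\qquad \xi_i=\epsilon_i^{\,k+i}=\epsilon^{k+1-i}/\epsilon_i .$$
For $i\ge k$, put $\epsilon_i=\xi_i=1$.

We consider strategies that are random at levels $\ge k$ and have, for $i<k$,
$$p_{m_i}=0,\qquad p_{n_i}=\frac{y_i}{n_i+y_i},\qquad y_i=s_i\epsilon_i,\qquad s_i\in I_i .$$
The compact intervals $I_i\subset(0,\infty)$ will be chosen in terms of $k$ alone. Positive constants $c,C$ may depend on $k$ and on these intervals. All estimates are uniform in the $s_i$ and in $H$.

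At level $i<k$, the probability that $r$ agents shift is proportional to $c_ry_i^r$, where $c_r=\binom{n_i}{r}n_i^{-r}$. We have $c_0=c_1=1$, $c_r\le1/r!$ and $c_r\to1/r!$. The resulting level and value of $\rho$ are
$$\big(l(r),\rho(r)\big)=\begin{cases}(i-r,\ 1-r/n_i),& r\le i,\\ (r-i-1,\ -1+r/n_i),& r>i.\end{cases}$$
A random level is reached exactly when $r\ge k+i+1$.

We use four comparisons of scales, with $0\le i<k$.

* **(S1)** $\epsilon=\epsilon_0\ll\dots\ll\epsilon_k$ and $\epsilon^k=\xi_0\ll\dots\ll\xi_k$. Also $\xi_i\ll\epsilon^{k-i}$ if $i\ge1$.
* **(S2)** $\epsilon_i^{\,i+l}\ll\epsilon^{\,l-i}$ for $1\le i<l\le k$.
* **(S3)** $\epsilon_i^{\,r}\ll\epsilon_{i+1-r}$ for $1\le r\le i+1$, except that equality holds if $r=1$ or $r=i+1=k$.
* **(S4)** $\epsilon_i^{\,r}\xi_{l(r)}\le\epsilon_i\xi_i$ for $r\ge1$, with $\ll$ unless $r\in\{1,k+i+1\}$.

(S1) follows from the definitions. (S2) follows from
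$$e_i(i+l)-(l-i)=\frac{2i(k+1-l)}{k+1+i}>0.$$
For (S3), the function $r\mapsto re_i-e_{i+1-r}$ is strictly concave, vanishes at $r=1$, and equals $i(k-1-i)/(k+1+i)$ at $r=i+1$. (S4) is immediate if $l(r)\le i$ or $l(r)\ge k$. Otherwise $r=l+i+1$, with $l=l(r)$, and $\xi_l\ll\epsilon^{k-l}\le\epsilon_i^{k-l}$.

### B. Pay-offs and return times

Let $\kappa$ be the first time at which the level is $0$ or at least $k$.

**Lemma 3.** *Start at a level $1\le i<k$. Then $E_i\kappa=O(1/\epsilon_1)$ and $\Pr(\Delta_\kappa\ge k)=O(\xi_i)$. For $i<l\le k$, the probability of reaching a level $\ge l$ by time $\kappa$ is $o(\epsilon^{l-i})$.*

*Proof.* At any level $1\le j<k$, the mean holding time is $O(1/\epsilon_j)$. The next different level is $j-1$ with probability $1-o(1)$. For $j<l\le k$, it is at least $l$ with probability $O(\epsilon_j^{j+l})$. So the expected number of level changes up to $\kappa$ is $O(1)$, which gives the first claim.

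By (S2), each level change multiplies $\epsilon^{-\min(\Delta,k)}$ by $o(1)$ in conditional expectation. The expected number of arrivals at levels $\ge l$ is therefore $o(\epsilon^{l-i})$, which gives the last claim.

A level change from $j$ reaches a random level with probability $O(\xi_j)$. Summing over $j$, and using $\epsilon^{j-i}\xi_j\le\xi_i$ for $i<j<k$, gives the remaining claim. ∎

Write $x_i=Z_i-Z_0$ and $z=Z_0/H$. All $x_i$ with $i\ge k$ are equal.

**Lemma 4.**

*(a) We have $z=O(\epsilon^{k+1})$, $x_k\to1/(4k)$, and $c\xi_i\le x_i\le C\xi_i$ for $i\ge1$.*

*(b) For $i<k$, we have $D_i\sim1/(2y_0)$. For $1\le i<k$, we have $D_i-D_{i-1}=O(1/\epsilon_i)$.*

*Proof.* (a) Equation (2) reads
$$x_i+z=E_i[\Delta'/N+\lambda x_{\Delta'}]. \tag{7}$$
For $1\le i<k$, stopping at $\kappa$ gives
$$x_i=E_i\sum_{t=1}^{\kappa}\lambda^{t-1}(\Delta_t/N-z)+x_k\,E_i[\lambda^\kappa;\Delta_\kappa\ge k]. \tag{8}$$
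We have $E_l\Delta'=O(1)$ for $l<k$, and $1/(M\epsilon_1)\ll\xi_1$. Lemma 3 therefore gives
$$|x_i|\le C\xi_i(1+|x_k|)+Cz/\epsilon_1 .$$

Insert this in (7) at level $0$. Using $E_0\Delta'=O(\epsilon^2)$, (6) and (S4), we get $z\le C\epsilon^{k+1}(1+|x_k|)+o(z)$. Thus
$$z\le C\epsilon^{k+1}(1+|x_k|),\qquad |x_i|\le C\xi_i(1+|x_k|).$$

From a random level, the probability of reaching a level below $k$ in one day is $w\sim2k/\sqrt{\pi M}\sim4k\sigma$. Since $\epsilon^{k+1}\ll\sigma$, equation (7) at level $k$ becomes
$$(1/H+\lambda w)\,x_k=\sigma+o(\sigma)(1+|x_k|).$$
Hence $x_k\to1/(4k)$, and the upper bounds follow.

For the lower bound on $x_i$, the first term of (8) is at least $-Cz/\epsilon_1=-o(\xi_i)$. Paths whose first level change reaches a random level contribute at least $c\xi_i$ to the second term.

(b) Stop the equation for $D_i$ at $\kappa$. With probability $1-o(1)$, the chain descends to $0$ by $i$ single shifts. Also $E_i\kappa\ll H$. Therefore
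$$D_i=O(1/\epsilon_1)+(1+o(1))D_0 .$$
At level $0$, the events $r=0$ and $r=1$ both preserve the level, and have opposite signs of $\rho$. Thus
$$D_0=\big(1-(2+o(1))y_0\big)(1+\lambda D_0)+O(\epsilon^2)(1/\epsilon_1+|D_0|),$$
which proves the first claim.

For the second, put
$$\gamma_r=\rho(r)(1+\lambda D_{l(r)})-D_i ,$$
so that $\sum_rc_ry_i^r\gamma_r=0$. The terms with $r>i$ contribute $O(\epsilon_i^{i+1}/\epsilon)=O(1)$, by (S3). For $r\le i$, we have $\gamma_r=D_{i-r}-D_i+1+o(1)$. By induction on $i$, this equals $D_{i-1}-D_i+O(1/\epsilon_{i+1-r})$ when $1\le r\le i$. Using (S3) again, we obtain $y_i(1+o(1))(D_{i-1}-D_i)=O(1)$. ∎

Now fix the level $i<k$ at which a change is made. With $\tau$ as in Sec. III B, define
$$T_l=H\,E[1-\lambda^\tau\mid\Delta_1=l],\qquad h_l=E[\lambda^{\tau-1}\rho_2\cdots\rho_\tau\mid\Delta_1=l].$$
These do not depend on the parameters used at level $i$. We have $T_i=h_i=1$ and
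$$Hu=\tilde E_iT_{\Delta'},\qquad v=\tilde E_i[1-\lambda\rho h_{\Delta'}]. \tag{9}$$
For $l\ne i$, they satisfy $T_l=1+\lambda E_lT_{\Delta'}$ and $h_l=\lambda E_l[\rho h_{\Delta'}]$. By (3), $h_l=0$ for $l\ge k$. Put $\Theta=\epsilon^{-i-1}$ if $i\ge1$, and $\Theta=1$ if $i=0$.

**Lemma 5.** *For all $l$, we have $T_l\le C(\Theta+\xi_l\epsilon^{-k})$. If $i\ge1$, then $T_{i-1}\sim(i+1)!/y_0^{i+1}$ and $h_{i-1}\to0$.*

*Proof.* For $1\le l<k$, stop the chain at $\kappa$ or on reaching $i$. Lemma 3 gives
$$T_l\le T_0+C/\epsilon_1+C\xi_l(T_k-T_0)_+ .$$
Also $T_k\le1/w+\max_{l<k}T_l$. Together with (6), these imply $(T_k-T_0)_+\le C\epsilon^{-k}$. Since $1/\epsilon_1=\xi_1\epsilon^{-k}$ when $k\ge2$, it follows that
$$T_l\le T_0+C\xi_l\epsilon^{-k}\qquad(l\ge1). \tag{10}$$
This settles the case $i=0$.

Let $i\ge1$. For $1\le l<i$, Lemma 3 also gives $T_l\ge(1-o(\epsilon^{i-l}))T_0$. Consider the equation
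$$T_0/H=1+\lambda\sum_{l\ge1}P_{0l}(T_l-T_0).$$
By (10) and (S4), the positive terms in the sum total $O(\epsilon)$. The term $l=i$ is $-P_{0i}(T_0-1)$. The other negative terms total $o(\epsilon^{i+1})T_0$, and $T_0/H$ is also $o(\epsilon^{i+1})T_0$. Hence
$$T_0\sim1/P_{0i}\sim(i+1)!/y_0^{i+1}.$$
The two bounds on $T_l$ now give $T_{i-1}\sim T_0$.

Finally, $h_0=\lambda(1-(2+o(1))y_0)h_0+O(\epsilon^2)$, so $h_0=O(\epsilon)$. By Lemma 3, $|h_{i-1}|\le|h_0|+o(1)$. ∎

### C. Best response of the majority

Let the majority at level $i<k$ replace $y_i$ by $y=s\epsilon_i$, where $s\in[0,\infty]$. By (4) and (9), its gain is
$$g(s)=-H\frac{\mathcal Z}{\mathcal U}-\frac{m_i}{N}\frac{\mathcal D}{\mathcal V}, \tag{11}$$
where
$$(\mathcal Z,\mathcal U,\mathcal D,\mathcal V)=\sum_rc_ry^r\,\big(\zeta_r,\ T_{l(r)},\ \gamma_r,\ 1-\lambda\rho(r)h_{l(r)}\big)$$
and $\zeta_r=l(r)/N+\lambda x_{l(r)}-x_i-z$. The value at $s=\infty$ is obtained by continuity.

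Lemma 4 and (6) give the following estimates.

* We have $\zeta_r=O(\xi_i+\xi_{l(r)})$ and $\zeta_{k+i+1}\to1/(4k)$. For $r\ge k+i+1$, we have $\zeta_r\ge c$.
* If $i\ge1$, then $\zeta_0=i/N-x_i/H-z=o(\epsilon_i\xi_i)$. If $i=0$, then $\zeta_0=\zeta_1=-z$.
* We have $\gamma_0\to1$ and $\gamma_{i+1}\sim-1/y_0$. For $r\ge1$, we have $\gamma_r=O(1/\epsilon_{(i+1-r)_+})$.

**Bounded $s$.** Combine these estimates with Lemma 5, (S3) and (S4). For $i\ge1$, we have $\xi_i\epsilon^{-k}\ll\Theta$, and we obtain
$$\frac{\mathcal Z}{\epsilon_i\xi_i}=as+\frac{s^{k+i+1}}{4k(k+i+1)!}+o(1),\qquad \frac{\mathcal U}{\epsilon_i\Theta}=\frac{(i+1)!\,s}{s_0^{i+1}}+o(1),$$
$$\mathcal D=1+a's-\frac{\mathbf 1_{i=k-1}\,s^{i+1}}{(i+1)!\,s_0}+o(1),\qquad \frac{\mathcal V}{\epsilon_i}=s+o(1).$$
For $i=0$, we obtain
$$\frac{\mathcal Z}{\epsilon^{k+1}}=a+\frac{s^{k+1}}{4k(k+1)!}+o(1),\qquad \mathcal U=1+o(1),$$
$$\mathcal D=1-\frac{s}{s_0}+o(1),\qquad \frac{\mathcal V}{\epsilon}=2s+o(1).$$
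Here $a$ and $a'$ are bounded and independent of $s$. Each error is a polynomial whose coefficient of $s^r$ is $o(1)/r!$, uniformly in $r$. The errors and their first two derivatives therefore tend to zero uniformly for bounded $s$.

We have $H\xi_i/\Theta=1/\epsilon_i$ for $i\ge1$, $H\epsilon^{k+1}=1/\epsilon$, and $g(s_i)=0$. Consequently
$$\epsilon_i\,g(s)=F_i(s)-F_i(s_i)+o(1), \tag{12}$$
with two derivatives, on compact subsets of $(0,\infty)$. Here
$$F_0(s)=-\frac1{4s}-\frac{s^{k+1}}{4k(k+1)!},$$
$$F_i(s)=-\frac1{2s}+\frac{\mathbf 1_{i=k-1}\,s^i}{2(i+1)!\,s_0}-\frac{s_0^{i+1}s^{k+i}}{4k\,(i+1)!\,(k+i+1)!}\qquad(i\ge1).$$

Each $F_i$ has exactly one critical point, which is a nondegenerate maximum. For $F_0$ this follows from $F_0''<0$ and the behaviour at $0$ and $\infty$. For $i\ge1$, the function $F_i'(s)/s^{k+i-1}$ has negative derivative, and decreases from $+\infty$ to a negative limit.

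Choose $I_0$ to contain the maximizer of $F_0$ in its interior. Then choose $I_i$ to contain in its interior the maximizers of $F_i$ for all $s_0\in I_0$. We next show that $g(s)<0$ outside $[1/B,B]$, for a sufficiently large constant $B$.

**Small $s$.** For $s\le1/B$, we have $\mathcal D\ge1/2$ and $\mathcal V\le1/H+Cy$. The second term of (11) is therefore at most $-c\min(H,1/y)$.

If $i=0$, the first term is $Z_0-\tilde Z_0\le C/\epsilon$. If $i\ge1$, then $\mathcal Z\ge-C(\epsilon^{k+1}+y\xi_i)$ and $\mathcal U\ge1+c\Theta y$. The first term is then at most
$$\frac{C}{\epsilon(1+\Theta y)}+\frac C{\epsilon_i}=o(1)\min(H,1/y)+\frac C{\epsilon_i}.$$
Since $\min(H,1/y)\ge B/\epsilon_i$ for large $M$, the gain is negative in both cases.

**Large $s$.** Let $s\ge B$, and put
$$\Pi=\sum_{r\ge k+i+1}c_ry^r\ \ge\ c\,\epsilon_i\xi_i\,s^{k+i+1}.$$
The terms of $\mathcal Z$ with $r\le k+i$ total $O(\Pi/s)$, so $\mathcal Z\ge c\Pi$. We also have
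$$\sum_{r\ge1}c_ry^r\le C(y+\Pi),\qquad \sum_{r\ge1}c_ry^r\xi_{l(r)}\le C\Pi ,$$
the latter by (S4). Since $\Theta\le\epsilon^{-k}$, Lemma 5 gives $\mathcal U\le C(1+\Theta y+\epsilon^{-k}\Pi)$. Hence
$$H\frac{\mathcal Z}{\mathcal U}\ge c\min\Big(\frac{Hy^{k+i+1}}{1+\Theta y},\ \epsilon^{-2}\Big)\ge c'\min\Big(\frac{s^{k+i}}{\epsilon_i},\ \epsilon^{-2}\Big). \tag{13}$$

All terms of $\mathcal V$ are nonnegative. Keeping those with $r=1$ or $r\ge k+i+1$ gives $\mathcal V\ge(y+\Pi)/2$. Since $\gamma_0>0$ and $|\gamma_r|\le C/\epsilon$, it follows that $-\mathcal D/\mathcal V\le C/\epsilon$. If $y\le1$, (S3) also gives $|\mathcal D|\le Cs^{i+1}$. If $y\ge1$, it gives $s^i/\epsilon_i\ge1/\epsilon$. In either case,
$$-\mathcal D/\mathcal V\le C\min(s^i/\epsilon_i,\ \epsilon^{-1}).$$
Comparing with (13), we get $g(s)\le-1$ when $B$ and $M$ are large.

**Self-consistency.** As $g(s_i)=0$, every global maximizer lies in $[1/B,B]$. By (12), the maximizer is unique and lies in $I_i$ for large $M$. Since the pay-offs are continuous, this unique maximizer depends continuously on the other parameters. Brouwer's theorem, applied on $I_0\times\dots\times I_{k-1}$, gives a strategy in which the majority uses a global best response at every level below $k$.

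### D. Best response of the minority

Let the minority at level $i<k$ shift with a positive probability, and let $r'$ be the number who shift. Put
$$q=\Pr(r'\ge1),\qquad \Xi=E[\xi_{i+r'};\,r'\ge1]\ge q\,\xi_{i+1}.$$
By (2), the event $r'=0$ contributes nothing to $\delta Z$ or $\delta D$.

Given $r'\ge1$, the event $r=0$ has probability $1-o(1)$ and leads to level $i+r'$. All $x_l$ are nonnegative, and $x_i+z\ll\xi_{i+1}$. Thus $\delta Z\ge c\,\Xi$.

The new level is at most $\max(i+r',l(r))$, so (S4) gives $\tilde E_i\xi_{\Delta'}\le\Xi+C\xi_i$. By Lemma 5, $Hu\le C(\Theta+\epsilon^{-k}\Xi)$. Therefore
$$\frac{\delta Z}{u}\ge c\,q\min\Big(\frac{H\xi_{i+1}}{\Theta},\ \epsilon^{-2}\Big)\gg\frac{q}{\epsilon_i\epsilon_{i+1}}. \tag{14}$$
For the last step, $H\xi_{i+1}/\Theta$ is at least $\epsilon^{-2}$ if $i=0$, and at least $1/(\epsilon\,\epsilon_{i+1})$ if $i\ge1$.

On the other hand, $\Delta'\ge i-r$ when $r\le i$. Lemma 4(b) therefore gives, for every $r$ and $r'$,
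$$\rho(1+\lambda D_{\Delta'})-D_i\le1+D_{\Delta'}-D_i\le C/\epsilon_{(i+1-r)_+}.$$
Averaging over $r$ with (S3), we get $\delta D\le Cq/\epsilon_{i+1}$.

Finally, $v\ge c\epsilon_i$. If $q\le1/2$, this follows from the event $r'=0$, $r=1$ in (9). If $q>1/2$, the event $r'\ge k$, $r=0$ has probability at least $c$, and on it $h_{\Delta'}=0$.

Thus $\delta A/v\le Cq/(\epsilon_i\epsilon_{i+1})$. By (14) and (4), the minority loses by every change.

### E. Completion of the proof

By Lemma 4, $0=x_0<x_1<\dots<x_k=x_{k+1}=\cdots$, and all $D_l\ge0$. Lemma 2 therefore applies at every random level. The strategy found above is a co-action equilibrium.

All $Z_l$ and $D_l$ are $O(1/\epsilon)$. Equations (1) and (6) give
$$|W_j-W_{max}|\le C\epsilon^{k+1}\le C'\epsilon\,\sigma .$$
So the equilibrium is beneficial. The steady-state pay-off is a weighted average of the $W_j$, and hence $\eta\le C'\epsilon$. This proves Theorem 1. ∎

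## V. Inefficiency for short horizons

We now prove Theorem 2, with no restriction on the form of $\mathbb P$. We use three standard facts about a sum $X$ of independent Bernoulli variables with variance $V$.

* **(B1)** The distribution is unimodal, with mode within $1$ of the mean [7]. Hence $\Pr(X=x)\le1/|x-EX|$.
* **(B2)** With $\phi$ the standard normal density, $|\sqrt V\Pr(X=x)-\phi((x-EX)/\sqrt V)|\le C/\sqrt V$ for integers $x$ (Platonov's bound; see [8]). In particular, $\Pr(X=x)\le C/\sqrt V$.
* **(B3)** The Wasserstein distance from $X$ to the normal variable with the same mean and variance is at most $1$ [9]. Hence $E|X-x|\ge\sqrt{2V/\pi}-1$ for all real $x$.

### A. Active levels

Let $\Lambda$ be a large absolute constant, and put $\theta=\Lambda R$. Constants $c,C$ in this section are absolute and independent of $\Lambda$. We may assume $\theta\le1/100$, since otherwise the theorem holds trivially with a large enough constant. As $R\ge\sigma\ge c/\sqrt N$, a large $\Lambda$ makes $R$ small and $N$ large.

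For a beneficial strategy, (1) gives
$$0\le Z_i\le R,\qquad m_i|D_i|\le NR. \tag{15}$$

At level $i$, let tomorrow's attendance at A have mean $N/2+\mu$ and variance $V$. Then $|\mu|\le NZ_i+1/2\le2NR$. Label the restaurants so that $\alpha\ge\beta$, and put $\vartheta_i=m_i(\alpha-\beta)/N$. Call the level *active* if $\vartheta_i\ge\theta$. At an inactive level,
$$V=\frac N4-\frac{\mu^2}N-\frac{m_in_i}N(\alpha-\beta)^2\ge(1-5\theta)\frac N4. \tag{16}$$

By (B3), an inactive level has $E_i\Delta'\ge(1-5\theta-CR)N\sigma$. It therefore suffices to show that a beneficial equilibrium has no active level.

For any $\alpha,\beta$ with $|\mu|\le N/8$, Hoeffding's inequality shows that $\Delta'$ and $\hat\Delta$ exceed $N/4$ with probability at most $Ce^{-cN}$. By (15), $|D_l|\le5R$ for $l\le N/4$, and $|D_l|\le NR$ always. So (3) gives
$$E[\rho(1+\lambda D_{\Delta'})]=(\alpha-\beta)\big(E\chi+O(R)\big). \tag{17}$$

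At an active level, (15) and (17) imply $|E\chi|\le1/\Lambda+CR\le1/3$. Both signs of $\chi$ have probability at least $1/3$, so Chebyshev's inequality gives $|\mu|\le\sqrt N+1$. Using (B1) at active levels and (B2) at inactive ones, we obtain
$$P_{il}\le C/\sqrt N\qquad\text{if $i$ is inactive or }l\ge3\sqrt N. \tag{18}$$

### B. A deviation by the majority

Put $Z^*=\max_{l\le N/4}Z_l$. At an active level $i$, let the majority raise $\beta$ until $\tilde\mu=5\sqrt N$. The increase lies between $3/\sqrt N$ and $14/\sqrt N$. Since $\alpha-\beta\ge c\Lambda/\sqrt N$, this is possible, and
$$\alpha-\tilde\beta\ge\tfrac34(\alpha-\beta),\qquad \tilde V\ge n_i\tilde\beta(1-\tilde\beta)\ge c\sqrt N .$$

Chebyshev's inequality gives $\tilde E\chi\le-0.9$. By (17) and (15), $\delta A\ge\vartheta_i/2-R\ge\theta/3$. Since $v\le2$, the equilibrium condition forces $\delta Z/u\ge\theta/6$. But $\delta Z\le C/\sqrt N+Z^*-Z_i$, and $1/u\le H\le CR\sqrt N$. For large $\Lambda$, it follows that
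$$Z^*-Z_i\ge\theta u/7 . \tag{19}$$
In particular, $Z_i<Z^*$, and (15) gives $u\le7/\Lambda$.

If $i\ge3\sqrt N$, then (B2) for the first step and (18) for later steps give
$$1-u=\tilde E_i\lambda^\tau\le CN^{-1/4}+CH/\sqrt N\le1/2 ,$$
a contradiction. Thus all active levels lie below $3\sqrt N$.

Suppose that there are $K\ge1$ active levels. By (B1), the first step after the change reaches an active level with probability at most $CK/\sqrt N$. By (18), the same holds for every step from an inactive level. So $\tau$ dominates a geometric variable with success probability $\min(1,CK/\sqrt N)$, and
$$1/u\le1+CKR .$$
Since $1/u\ge\Lambda/7\ge2$, we get $u\ge c/(KR)$. Summing (19) over the active levels gives
$$\sum_{l<3\sqrt N}(Z^*-Z_l)\ge c\Lambda. \tag{20}$$

### C. A deviation at the worst level

Take $i\le N/4$ with $Z_i=Z^*$. By (19), this level is inactive. Both groups have size at least $N/5$, so $\alpha-\beta\le5\theta$. Together with $|\mu|\le2NR$, this gives $\alpha,\beta\in[0.4,0.6]$. Either group can therefore move $\tilde\mu$ through the whole interval $[-\sqrt N,\sqrt N]$, while keeping $\tilde V\ge N/5$.

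Let the group with the smaller pay-off do so. By Chebyshev's inequality, $\tilde E\chi\ge1/3$ at one end of the interval and $\tilde E\chi\le-1/3$ at the other. Hence the continuous quantity
$$\tilde E[\chi(1+\lambda D_{\hat\Delta})]=\tilde E\chi+O(R)$$
vanishes at some point. There $\delta D=-D_i$ by (3), so $\delta A\ge0$.

The equilibrium condition now forces $\delta Z\ge0$, which gives
$$\tilde E_i[Z^*-Z_{\Delta'}]\le\tilde E_i\Delta'/N\le C/\sqrt N .$$
On the left, levels up to $N/4$ contribute nonnegative terms, and higher levels contribute $O(e^{-cN})$. By (B2), each level below $3\sqrt N$ has probability at least $c/\sqrt N$. Thus
$$\sum_{l<3\sqrt N}(Z^*-Z_l)\le C .$$
This contradicts (20) for large $\Lambda$. There is no active level, and Theorem 2 follows. ∎

## VI. How many levels must switch

We prove Theorem 3. We may take $M$ large, and constants may depend on $k$. By (15) and (3), $|D_l|\le3R$ for all $l$. We claim that, for every $i<k$,
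$$\sum_{l\ge k}P_{il}\ge c\,(1+R)^{-2k}. \tag{21}$$

Label the restaurants so that $\beta\le1/2$. Call an agent exceptional if she makes the less likely choice of her group, with ties resolved by calling A less likely. The expected number of exceptional agents is $y=m_i\min(\alpha,1-\alpha)+n_i\beta$, and the attendance has variance at least $y/2$.

If $y$ exceeds a large constant, (21) follows from (B2). If $y$ is below this constant and $\alpha\le1/2$, the mean attendance at A is $y$, and (21) follows from Markov's inequality.

In the remaining case, $y$ is bounded and $\alpha>1/2$. When nobody is exceptional, $\Delta'=i$ and $\rho=1$. So (2) gives
$$|1-D_i/H|\le2y(1+3R).$$
Since $|D_i|/H\le3\sigma\le1/2$, we have $y\ge c/(1+R)$. One of the groups contributes at least half of $y$. With probability at least $cy^{2k}$, exactly $2k$ of its members are exceptional and no other agent is. The new level is then at least $2k-i-1\ge k$. This proves (21).

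Let $\omega$ be the steady-state probability of the levels below $k$. The probability flow into them is at most $C/\sqrt M$, and it equals the flow out. By (21), $\omega\le C(1+R)^{2k}/\sqrt M$. From a random level, the mean next level is $N\sigma$, so $\eta\ge1-\omega$. This proves Theorem 3. ∎

## VII. Summary and concluding remarks

In the CAMG with a memory of one day, beneficial equilibria can first reduce the inefficiency by a fixed fraction at a horizon $M^{1/2+o(1)}$. This answers the question left open in [4]: equilibria preferred by everyone to random choice exist at horizons far below $M^{3/4}$.

Theorem 3 with $k=1$ shows that the exponent $3/4$ is unavoidable when only the most even split is changed. More generally, let $H=M^{1/2+\delta}$ with $0<\delta\le1/2$. Changing the lowest $\lceil1/\delta\rceil$ levels gives an equilibrium with $\eta\to0$. A beneficial strategy that changes only the lowest $k<1/(4\delta)$ levels has $\eta\to1$. Near the critical exponent, efficiency therefore cannot be reached through the first few of the stages seen for small $N$.

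Several questions remain. We have determined the exponent, but not whether a constant multiple of $\sqrt M$ is a sufficient horizon. Theorem 2 assumes that the strategy is beneficial and that both groups use best responses. It does not cover outcomes in which one group anticipates the response of the other, which [4] also considers for small $N$. Finally, random choice remains an equilibrium at every horizon, and we have not studied how agents would select among the equilibria.
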